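# Recovery of Sparse Spectral Precision Graphs without Phases

Claude

*Autonomous unpublished manuscript*

## Abstract

The zeros of the spectral precision matrix define the conditional dependence graph of a time series at a given frequency. The graph depends only on the moduli of the matrix entries, yet its estimators rely on the phases of the discrete Fourier transform (DFT). We ask whether it can be recovered from the moduli of the DFT, that is, from the $p$ univariate periodograms alone. Consider Gaussian series with spectral eigenvalues in $[1/M,M]$ and graphs of degree at most $d$. We show that the series length necessary and sufficient to find all edges of strength $\kappa$, with no false edge, is
$$\Big(1+\frac d\ell\Big)^{\ell}\log p,\qquad \ell=\frac{2\log(1/\kappa)}{\log\frac{M+1}{M-1}},$$
up to a factor polynomial in $d/\kappa$. The cost of dimension thus remains logarithmic, while the cost of degree and edge strength changes from polynomial to quasi-polynomial. Our estimator extrapolates moments of the periodograms to the event that a set of components has zero power. A polynomial-time version attains the same leading exponent. The lower bound hides one sign on a cycle whose vertices are spread over many components.

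## 1 Introduction

The spectral precision matrix describes, frequency by frequency, which components of a stationary time series remain dependent once the others are accounted for [Dahlhaus, 2000]. Its entries are complex, but the graph and the partial coherences reported in applications involve only their moduli. We study whether the moduli of the Fourier transformed data suffice to recover these quantities.

Let $X_t\in\mathbb R^p$ be centered and stationary, with autocovariance $\Gamma(h)=\mathbb E[X_tX_{t-h}^\top]$ and spectral density $f(\omega)=(2\pi)^{-1}\sum_h\Gamma(h)e^{-\mathrm ih\omega}$. Fix $\omega\in[0,\pi]$ and write
$$\Sigma=f(\omega),\qquad \Theta=\Sigma^{-1},\qquad E=\{(a,b):a\ne b,\ \Theta_{ab}\neq0\}.$$
At the Fourier frequencies $\omega_k=2\pi k/n$, the DFT and the univariate periodograms are
$$Z_k=\frac1{\sqrt{2\pi n}}\sum_{t=1}^nX_te^{-\mathrm it\omega_k},\qquad Y_{k,a}=|Z_{k,a}|^2,\qquad 0<k<n/2,\quad a\in[p].\tag{1.1}$$
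Our data are the numbers $Y_{k,a}$. They are what remains when only power is recorded, or when each component passes through its own unknown circular all-pass filter. They also survive independent phase randomization of the components, a standard way of generating surrogate data [Theiler et al., 1992]. The means of the $Y_{k,a}$ involve no cross-covariances, so information about $E$ must come from their joint fluctuations.

### 1.1 Related works and knowledge gaps

Deb, Kuceyeski and Basu [2024] analyze a complex graphical lasso whose penalty involves only the moduli $|\Theta_{ab}|$. They show that it finds all strong edges and no false ones, and they adapt it to unequal scales of the components. In the frequency domain, a change of scale has a phase as well as a gain, which suggests our question. Their estimators are functions of the cross-periodograms. So are those of Fiecas et al. [2019], the inference procedure of Deb, Kim and Basu [2026], and the estimator of Wang, Shen and Zhou [2026]. None can be computed from the $Y_{k,a}$.

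In neuroimaging, networks are often estimated by regularized inversion of the covariance of power envelopes [Colclough et al., 2015]. For Gaussian signals, the covariance of two powers is $|\Sigma_{ab}|^2$ [Nolte et al., 2020]. These numbers do not determine $E$ (Remark 4.2).

The squared moduli of a complex Gaussian vector form a permanental vector, whose law determines the principal minors of $\Sigma$ [Vere-Jones, 1997]. Abas [2026] gives related identifiability results for absolute moments of real Gaussian vectors. The closest quantitative work we know is that of Urschel et al. [2017], who learn the kernel of a determinantal process from estimated minors. Their guarantee requires the nonzero kernel entries to be bounded away from zero, and it is exponential in the length of the cycles needed to span the kernel's graph. Sparsity of $\Theta$ controls neither feature of $\Sigma$. We are not aware of an earlier sample complexity bound for our problem.

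### 1.2 Our contributions

We determine the sample complexity up to polynomial factors, including the exact constant in the exponent $\ell$ (Theorem 4.1). No incoherence condition is imposed, and sparsity is required only at the frequency of interest. The upper bound holds for the finite-sample DFTs, which are neither independent nor identically distributed. We also give a polynomial-time algorithm that recovers the graph and the partial coherences with exponent $\ell+O(\log\ell)$ (Theorem 4.2). As a consequence, losing the phases has a superpolynomial cost for every estimator (Corollary 4.1).

Several ingredients are borrowed. Estimating a residual variance by polynomial approximation of a matrix inverse appears in Kong and Valiant [2018], and summing a series through a conformal map is classical. Our algorithms adapt subset search [Misra et al., 2020] and hard thresholding pursuit [Foucart, 2011], the latter with the enlarged support of Jain et al. [2014]. Flipping one sign on a cycle is the lower bound device of Urschel et al. [2017]. On its own it would give only a power of $1/\kappa$ here. The superpolynomial factor comes from spreading each vertex of the cycle over many components.

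### 1.3 Organization of the paper

Section 2 constructs the estimators and Section 3 gives the algorithms. Section 4 states the results and Section 5 discusses their limits. All proofs are in Appendices A to C.

### 1.4 Notation

We write $\dagger$ for the conjugate transpose, $\|\cdot\|$ for the Euclidean and operator norms, and $P_S$ for the projection onto the coordinates in $S$. The coefficient of $z^i$ in $g$ is $[z^i]g$. We fix $M>1$. The positive constants $c,C,C_1$ depend only on $M$, and $c,C$ may change between occurrences. Put
$$A=\frac{M+M^{-1}}2,\qquad B=\frac{M-M^{-1}}4,\qquad \rho=\frac{M-1}{M+1},\qquad \ell=\frac{2\log(1/\kappa)}{\log(1/\rho)}.$$
Then
$$A\pm2B=M^{\pm1},\qquad A=B(\rho+\rho^{-1}),\qquad A-2B\rho=1,\qquad \rho^\ell=\kappa^2.\tag{1.2}$$

## 2 Background and methods

In this section the eigenvalues of $\Sigma$ lie in $[1/M,M]$. Let $Z$ be a circular complex Gaussian vector with covariance $\Sigma$, which is the limiting law of the DFT near $\omega$. Write $Y_c$ for the squared modulus of its $c$-th coordinate.

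### 2.1 Nodewise regression

Fix a node $a$ and let $Q(\beta)=\mathbb E|Z_a-\beta^\dagger Z_{-a}|^2$. The minimizer is $\beta^*=-\Theta_{-a,a}/\Theta_{aa}$, and its support $S^*$ is the neighborhood of $a$. We have
$$Q(\beta)-Q(\beta^*)\ge\|\beta-\beta^*\|^2/M,\qquad |\beta_b^*|\ge|\Theta_{ab}|/M.\tag{2.1}$$
For $S\not\ni a$, let $\beta^S$ minimize $Q$ among vectors supported on $S$. The vector $\psi^S=\Sigma_{-a,a}-\Sigma_{-a,-a}\beta^S$ vanishes on $S$. Define the *partial variance* and the *scores*
$$F(S)=Q(\beta^S)=\Sigma_{aa}-\Sigma_{aS}\Sigma_{SS}^{-1}\Sigma_{Sa},\qquad w_b(S)=|\beta^S_b+\psi^S_b/M|^2\quad(b\neq a).$$
The phases of $\beta^S$ are not identifiable from $Y$. We show next that $F(S)$ and $w_b(S)$ are.

### 2.2 Conditioning on zero power

The event $Z_S=0$ can be described without phases: the total power $W=\sum_{c\in S}Y_c$ is zero. We approach it by exponential tilting. For $b\ne a$, let
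$$\Lambda(t,u,v)=\mathbb E\,e^{-tW+uY_a+vY_b}=\det(I+T\Sigma)^{-1},\qquad T=tP_S-uP_{\{a\}}-vP_{\{b\}}.\tag{2.2}$$
With $G(t)=(\Theta+tP_S)^{-1}$, the coefficients of $u$ and $uv$ in $\log\Lambda$ are
$$g_a(t)=G_{aa}(t),\qquad g_{ab}(t)=G_{ab}(t)G_{ba}(t).$$
Set $\sigma_b(t)=t^2$ for $b\in S$, and $\sigma_b(t)=M^{-2}$ otherwise. As $t\to\infty$, we have $g_a\to F(S)$ and $\sigma_bg_{ab}\to w_b(S)$; see Appendix A.1.

Observations with small $W$ are exponentially rare in $|S|$, so we extrapolate from $t=0$. The substitution
$$t(z)=\frac{z}{B(1-\rho z)(1-z/\rho)}$$
sends $z=0$ to $t=0$ and $z=\rho$ to $t=\infty$. For a power series $g$ and an order $r\ge1$, define
$$\mathcal E_r[g]=\frac1{1-\rho^2}\sum_{i=0}^r\rho^i\,[z^i]\big\{(1-z^2)\,g(t(z))\big\}.$$
This is a linear function of the first $r+1$ coefficients of $g$.

### 2.3 Estimation of partial variances and scores

Let $\mathcal W$ contain the $m$ indices $0<k<n/2$ whose frequencies are nearest to $\omega$. Put
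$$s=\min\{p-1,\lceil3M^4d\rceil\},\qquad \eta=\frac1{4M},\qquad \tau=\frac\eta2\Big(1+\frac sr\Big)^{-1/2},\qquad \nu=8\eta^{-4}s^2e^{3r}.$$
For a tolerance $\varepsilon\in(0,1/4]$, let $\operatorname{Avg}[H_k]$ be the average over $k\in\mathcal W$ of $H_k$ clipped to $[-\nu/\varepsilon,\nu/\varepsilon]$.

For $|S|\le s$, let $W_k=\sum_{c\in S}Y_{k,c}$, and let $\hat\mu$ be the integer nearest to $\operatorname{Avg}[W_k]$. Form the polynomial
$$\hat\Phi(t,u,v)=\sum_{i=0}^r\sum_{j,j'\in\{0,1\}}\operatorname{Avg}\Big[\frac{\tau^i(\hat\mu-W_k)^i}{i!}Y_{k,a}^jY_{k,b}^{j'}\Big]\Big(\frac t\tau\Big)^iu^jv^{j'}.\tag{2.3}$$
Its constant term is one. Let $\hat g_a$ and $\hat g_{ab}$ be the coefficients of $u$ and $uv$ in the formal series $\log\hat\Phi$. The first does not depend on $b$. Our estimators are
$$\hat F(S)=\mathcal E_r[\hat g_a],\qquad \hat w_b(S)=\mathcal E_r[\sigma_b\hat g_{ab}].$$

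## 3 Optimization algorithms

Put $\delta=\kappa^2/(100M^6)$. Both algorithms are run for each node $a$, on subsets of $[p]\setminus\{a\}$.

> **Algorithm 1 (subset search).** Include $(a,b)$ in $\hat E$ if
> $$\min_{|S|\le s,\ b\notin S}\hat F(S)-\min_{|S|\le s}\hat F(S)>2\delta.$$

The search can be avoided. The support update of hard thresholding pursuit uses only the moduli of a gradient step. It can therefore be carried out without knowing the regression coefficients.

> **Algorithm 2 (pursuit without phases).**
> 1. Start from any set $S$ of size $s$.
> 2. Repeat $\lceil2M^2\log(1/\delta)\rceil$ times: replace $S$ by the $s$ indices with the largest $\hat w_b(S)$.
> 3. For the final $S$, set $\hat\beta_{ab}=\max\{\hat w_b(S),0\}^{1/2}$ if $b\in S$, and $\hat\beta_{ab}=0$ otherwise.
> 4. Include $(a,b)$ in $\hat E$ if $\hat\beta_{ab}>\kappa/(2M)$.

## 4 Theoretical properties

**Assumption 4.1 (Stability and summability).** The series is centered, stationary and Gaussian. At every frequency $M^{-1}I\preceq f\preceq MI$, and $\sum_{h\in\mathbb Z}|h|\,\|\Gamma(h)\|\le L$.

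**Assumption 4.2 (Sparsity).** Each row of $\Theta=f(\omega)^{-1}$ has at most $d$ nonzero entries, where $2\le d\le p$.

Call $\hat E$ *$\kappa$-correct* if $\hat E\subseteq E$ and $\hat E$ contains every edge with $|\Theta_{ab}|\ge\kappa$. This is the form of guarantee in Theorem 4.1(b) of Deb, Kuceyeski and Basu [2024]. Let $n^*$ be the least $n$ for which some function of the $Y_{k,a}$ is $\kappa$-correct with probability at least $3/4$, for every series satisfying both assumptions.

### 4.1 Sample complexity

**Theorem 4.1 (Recovery without phases).** *There are $C,\kappa_0>0$, depending only on $M$, such that for all $2\le d\le p$, $L\ge0$, $\omega\in[0,\pi]$ and $0<\kappa\le\kappa_0$,*
$$\Big(\frac\kappa d\Big)^{C}\Big(1+\frac d\ell\Big)^\ell\log p\ \le\ n^*\ \le\ (1+L)\Big(\frac d\kappa\Big)^{C}\Big(1+\frac d\ell\Big)^\ell\log p .$$
*The lower bound already holds for white noise. Whenever $n$ is at least the upper bound, Algorithm 1, tuned as in Appendix B, is $\kappa$-correct with probability at least $1-p^{-2}$.*

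**Theorem 4.2 (Polynomial-time recovery).** *Suppose Assumptions 4.1 and 4.2 hold, $\kappa\le\kappa_0$, and*
$$n\ge(1+L)(d/\kappa)^C(1+d/\ell)^{\ell+C\log\ell}\log p.$$
*Algorithm 2, tuned as in Appendix B, uses at most $Cp^2n\ell^2$ arithmetic operations. With probability at least $1-p^{-2}$, it is $\kappa$-correct and*
$$\max_{a\ne b}\Big|\big(\hat\beta_{ab}\hat\beta_{ba}\big)^{1/2}-\frac{|\Theta_{ab}|}{(\Theta_{aa}\Theta_{bb})^{1/2}}\Big|\le\kappa .$$

**Corollary 4.1 (The cost of losing phases).** *Fix $M$ and $L$.*

*(a) If $\kappa\to0$ and $\log\ell=o(\log d)$, then $n^*=d^{(1+o(1))\ell}\log p$.*

*(b) Let $\kappa=d^{-\gamma}$ with $\gamma>1$ fixed and $d\to\infty$. Even if every edge is known to have strength at least $\kappa$, exact recovery from the $Y_{k,a}$ requires*
$$n\ge\exp\Big\{\Big(\frac{2(\gamma-1)}{\log(1/\rho)}-o(1)\Big)\log^2d\Big\}\log p .$$

*(c) If the $Z_k$ are observed, then $n\ge C(1+L)(d/\kappa)^3\log p$ suffices for $\kappa$-correct recovery, for every $\kappa\le\kappa_0$.*

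Part (c) is a crude bound of a standard kind. We include it so that the two experiments are compared on the same class.

**Remark 4.1.** For large $M$, the exponent $\ell$ is close to $M\log(1/\kappa)$. The stability measure $M$, which contributes polynomial factors when phases are observed, now multiplies the exponent of the degree.

### 4.2 Approximation and estimation errors

The upper bounds combine the next two propositions.

**Proposition 4.1 (Approximation error).** *For every $a$, every $S\not\ni a$ and every $r\ge1$,*
$$|\mathcal E_r[g_a]-F(S)|\le C\rho^r,\qquad \sum_{b\ne a}|\mathcal E_r[\sigma_bg_{ab}]-w_b(S)|\le Cr^2\rho^r.$$

**Proposition 4.2 (Estimation error).** *Suppose Assumption 4.1 holds and $C_1$ is sufficiently large. For $r\geq1$ and $\xi\in(0,1)$, take*
$$\varepsilon=\xi C_1^{-r}(1+s/r)^{-r/2},\qquad m=\lceil C_1\nu\varepsilon^{-2}sr\log p\rceil,\qquad n\ge C_1^r(1+L)sm/\xi.\tag{4.1}$$
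*With probability at least $1-p^{-2}$, for all $a\ne b$ and all $S\not\ni a$ with $|S|\le s$,*
$$|\hat F(S)-\mathcal E_r[g_a]|\le\xi,\qquad |\hat w_b(S)-\mathcal E_r[\sigma_bg_{ab}]|\le\xi.$$

**Proof sketch.** Omitting an edge of strength $\kappa$ raises a partial variance by at least order $\kappa^2$, so Proposition 4.1 calls for $r\approx\ell$. The centered transform $e^{t\mathbb EW}\Lambda$ has modulus $e^{O(r)}$ for $|t|\le\tau$. Estimating its first $r$ coefficients therefore costs about $\tau^{-2r}$ frequencies, which gives the factor $(1+d/\ell)^\ell$.

### 4.3 Indistinguishable graphs

**Proposition 4.3 (Hidden edge).** *There is an integer $D_0=D_0(M)$ with the following property. For all integers $q\ge2$ and $D\ge D_0$, there are real symmetric matrices $\Sigma_\pm$ of a common order $p_0\le2qD$, with eigenvalues in $[1/M,M]$, and indices $a\neq b$ such that*
$$(\Sigma_-^{-1})_{ab}=0,\qquad(\Sigma_+^{-1})_{ab}\ge\rho^q/D_0,\qquad \chi^2(\mathbb P_+\|\mathbb P_-)\le C^qD^{-(2q-2)}.$$
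*Here $\mathbb P_\pm$ is the law of $Y$ when $Z$ has covariance $\Sigma_\pm$.*

**Proof sketch.** Place $a$ and $b$ at opposite points of a cycle of length $2q$ in the covariance matrix. Each half of the cycle contributes about $\rho^q$ to $\Theta_{ab}$. Changing one sign makes the two contributions cancel, as in Aharonov–Bohm interference. Without phases, that sign is visible only to statistics involving every vertex of the cycle. Spreading a vertex over $D$ components reduces the information by a factor of order $D$ and leaves $\Theta_{ab}$ unchanged.

**Remark 4.2.** The entries of the matrices $\Sigma_+$ and $\Sigma_-$ constructed in Appendix A.3 have equal moduli. The powers therefore have the same means and covariances in both models, although the graphs differ.

## 5 Discussion

The univariate periodograms of a Gaussian series, and hence its phase-randomized surrogates, retain its conditional dependence graph. For fixed degree and edge strength, a series of length $O(\log p)$ reveals it. When the degree grows and the edges weaken, no polynomial length suffices in general.

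These results describe the information in the data, and we do not claim that the estimators are practical at moderate sample sizes. The polynomial factor in Theorem 4.1 is not determined, and we do not know whether the term $\log\ell$ in Theorem 4.2 can be removed. The tuning uses $M$, $d$ and $\kappa$, and Gaussianity is essential to (2.2). The intermediate case, in which the unknown phase shifts are constant over blocks of neighboring frequencies, remains open.

## References

- O. Abas (2026). Random width and brightness: polyhedral density theory, reconstruction, and Gaussian identifiability. arXiv:2609.26202.
- W.-K. Chen, N. Dafnis and G. Paouris (2015). Improved Hölder and reverse Hölder inequalities for Gaussian random vectors. *Adv. Math.* 280.
- G. Colclough, M. Brookes, S. Smith and M. Woolrich (2015). A symmetric multivariate leakage correction for MEG connectomes. *NeuroImage* 117.
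- R. Dahlhaus (2000). Graphical interaction models for multivariate time series. *Metrika* 51.
- N. Deb, Y. Kim and S. Basu (2026). Inference for high-dimensional sparse spectral precision matrices. arXiv:2606.07986.
- N. Deb, A. Kuceyeski and S. Basu (2024). Regularized estimation of sparse spectral precision matrices. arXiv:2401.11128.
- M. Fiecas, C. Leng, W. Liu and Y. Yu (2019). Spectral analysis of high-dimensional time series. *Electron. J. Stat.* 13.
- S. Foucart (2011). Hard thresholding pursuit: an algorithm for compressive sensing. *SIAM J. Numer. Anal.* 49.
- P. Jain, A. Tewari and P. Kar (2014). On iterative hard thresholding methods for high-dimensional M-estimation. *NeurIPS*.
- W. Kong and G. Valiant (2018). Estimating learnability in the sublinear data regime. *NeurIPS*.
- A. S. Krishnamoorthy and M. Parthasarathy (1951). A multivariate gamma-type distribution. *Ann. Math. Statist.* 22.
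- S. Misra, M. Vuffray and A. Lokhov (2020). Information theoretic optimal learning of Gaussian graphical models. *COLT*.
- G. Nolte et al. (2020). Mathematical relations between measures of brain connectivity estimated from electrophysiological recordings for Gaussian distributed data. *Front. Neurosci.* 14.
- J. Theiler et al. (1992). Testing for nonlinearity in time series: the method of surrogate data. *Physica D* 58.
- J. Urschel, V.-E. Brunel, A. Moitra and P. Rigollet (2017). Learning determinantal point processes with moments and cycles. *ICML*.
- D. Vere-Jones (1997). Alpha-permanents and their applications to multivariate gamma, negative binomial and ordinary binomial distributions. *New Zealand J. Math.* 26.
- L. Wang, L. Shen and Z. Zhou (2026). Sparse spectral precision matrix estimation for high-dimensional time series. arXiv:2611.41520.

## A Proofs of the propositions

### A.1 Proof of Proposition 4.1: Approximation error

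Write $\Sigma_{SS}=AI-2BH$. By (1.2), $H$ is Hermitian with $\|H\|\le1$, and $1/t(z)=B(z+z^{-1})-A$. Hence
$$R(z):=\big(\Sigma_{SS}+t(z)^{-1}I\big)^{-1}=\frac zB(I-2zH+z^2I)^{-1}.$$
The right side is analytic for $|z|<1$, and $R(\rho)=\Sigma_{SS}^{-1}$. The generating functions of the Chebyshev polynomials $\mathsf U_i$ and $\mathsf T_i$ give
$$R(z)=\frac zB\sum_{i\ge0}\mathsf U_i(H)z^i,\qquad(1-z^2)R(z)=\frac zB\Big(I+2\sum_{i\ge1}\mathsf T_i(H)z^i\Big),\tag{A.1}$$
where $\|\mathsf U_i(H)\|\le i+1$ and $\|\mathsf T_i(H)\|\le1$.

By the Woodbury identity, $G=\Sigma-\Sigma_{\cdot S}R\,\Sigma_{S\cdot}$. Thus $(1-z^2)g_a(t(z))$ has coefficients bounded by $C$, and its value at $\rho$ is $(1-\rho^2)F(S)$. Summing the tail of its series proves the first bound.

The same identity gives $tG_{Sa}=R\,\Sigma_{Sa}$. Define a vector $x(z)$, indexed by $b\ne a$, through
$$x_S(z)=R(z)\Sigma_{Sa},\qquad x_b(z)=M^{-1}\big(\Sigma_{ba}-\Sigma_{bS}R(z)\Sigma_{Sa}\big)\quad(b\notin S).$$
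Then $x(\rho)=\beta^S+\psi^S/M$ and $(\sigma_bg_{ab})(t(z))=x_b(z)\overline{x_b(\bar z)}$. By (A.1), the $i$-th coefficients of $x(z)$ and $(1-z^2)x(z)$ have norms at most $C(i+1)$ and $C$, respectively. The Cauchy–Schwarz inequality in $b$ yields
$$\sum_{b\ne a}\big|[z^i]\,(1-z^2)x_b(z)\overline{x_b(\bar z)}\big|\le C(i+1)^2.$$
Multiplying by $\rho^i$ and summing over $i>r$ proves the second bound. $\square$

### A.2 Proof of Proposition 4.2: Estimation error

We use Lemmas A.1 and A.2, stated after this proof, and their notation. Put $\mathcal V=2Lm/n$. By (4.1), $(s+2)\mathcal V\le6\xi C_1^{-r}\le1/4$.

**Bias.** Let $\Lambda_k=\mathbb Ee^{-tW_k+uY_{k,a}+vY_{k,b}}$, and let $\bar\Lambda$ be its average over $\mathcal W$. For complex $t,u,v$ of modulus at most $\eta$, the matrix $\tilde T=T\oplus T$ has norm at most $1/(2M)$ and rank at most $2(s+2)$. The Gaussian integral gives
$$\log\Lambda_k=\frac12\sum_{j\ge1}\frac{(-1)^j}j\operatorname{tr}(\tilde T\tilde\Sigma_k)^j.$$
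The same formula with $\tilde\Sigma$ gives $\log\Lambda$. By telescoping and Lemma A.1, the $j$-th traces differ by at most $2(s+2)j2^{-j}\mathcal V$. Therefore
$$|\log(\Lambda_k/\Lambda)|\le(s+2)\mathcal V,\qquad|\log(\bar\Lambda/\Lambda)|\le4(s+2)\mathcal V\le1.\tag{A.2}$$

**Second moments.** Let $\mu$ be an integer within distance $2$ of $\operatorname{tr}\Sigma_{SS}$. Take $|t|\le2\tau$ and $|u|,|v|\le\eta$. By (2.2),
$$\log(e^{t\mu}\Lambda)=t(\mu-\operatorname{tr}\Sigma_{SS})+u\Sigma_{aa}+v\Sigma_{bb}+\sum_{j\ge2}\frac{(-1)^j}j\operatorname{tr}(T\Sigma)^j.$$
The linear terms total at most $1$ in modulus. Since $\|T\Sigma\|\le1/2$, the series is bounded by
$$\|T\Sigma\|_F^2\le M^2(4s\tau^2+5\eta^2)\le(r+5)/16.$$
With $\Phi=e^{t\mu}\bar\Lambda$, it follows from (A.2) that
$$|e^{t\mu}\Lambda_k|\le e^{3r},\qquad|\Phi|\ge e^{-3r}.\tag{A.3}$$
Let $H_k$ be any of the variables averaged in (2.3), with $\mu$ in place of $\hat\mu$. For $y\geq0$ we have $y^i/i!\le e^y$ and $\max\{1,y^2\}\le2\eta^{-2}e^{\eta y}$. Hence
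$$H_k^2\le4\eta^{-4}\big(e^{2\tau(\mu-W_k)}+e^{-2\tau(\mu-W_k)}\big)e^{\eta Y_{k,a}+\eta Y_{k,b}}.$$
So (A.3) gives $\mathbb EH_k^2\le\nu$. Also $\mathbb EW_k^2\le3M^2s^2\le\nu$.

**A uniform event.** Apply Lemma A.2 to $W_k$ and to every $H_k$, for all $a,b,S$ and the at most five admissible values of $\mu$. There are at most $21(r+1)p^{s+2}$ averages. By the choice of $m$, with probability at least $1-p^{-2}$ each is within $2\varepsilon$ of the corresponding average of expectations. On this event,
$$|\hat\mu-\operatorname{tr}\Sigma_{SS}|\le\tfrac12+2\varepsilon+s\mathcal V\le2,$$
so we may take $\mu=\hat\mu$.

**Passing to logarithms.** Let $\Psi$ be obtained from $\Phi$ by replacing its coefficients of $t^iu^jv^{j'}$, for $i\le r$ and $j,j'\le1$, with those of $\hat\Phi$. Then $\log\Psi$ and $\log\hat\Phi$ agree modulo the ideal $(t^{r+1},u^2,v^2)$.

For $|t|\le\tau$ and $|u|,|v|\le\eta$, we have $|\Psi-\Phi|\le8(r+1)\varepsilon$. For large $C_1$, (A.3) then gives $|\Psi/\Phi-1|\le1/2$, and so $|\log(\Psi/\Phi)|\le16(r+1)e^{3r}\varepsilon$. Now
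$$\log\Psi-\log\Lambda=t\mu+\log(\Psi/\Phi)+\log(\bar\Lambda/\Lambda).$$
By Cauchy's estimates, each of the first $r+1$ coefficients of $\hat g_a-g_a$ and of $\hat g_{ab}-g_{ab}$ has modulus at most
$$16(r+1)e^{3r}\varepsilon\tau^{-r}\eta^{-2}+4(s+2)\mathcal V\eta^{-r-2}\le(C/C_1)^r\xi.$$
Here $C$ does not depend on $C_1$. Multiplication by $\sigma_b$ preserves this bound.

Finally, choose $z_0\in(0,\rho)$, depending only on $M$, such that $|t(z)|\le1/2$ for $|z|\le z_0$. Cauchy's estimate on this disc, applied after truncating $g$ at degree $r$, gives $|\mathcal E_r[g]|\le C^r\max_{i\le r}|[t^i]g|$. Taking $C_1$ large completes the proof. $\square$

**Lemma A.1 (Covariance of the DFTs).** *Let $\tilde Z_k=\sqrt2(\operatorname{Re}Z_k,\operatorname{Im}Z_k)\in\mathbb R^{2p}$ have covariance $\tilde\Sigma_k$, and let $\tilde\Sigma$ be the corresponding covariance for $Z$. Under Assumption 4.1, the joint covariance of $(\tilde Z_k)_{0<k<n/2}$ has eigenvalues in $[1/M,M]$. Moreover, $\|\tilde\Sigma_k-\tilde\Sigma\|\le2Lm/n$ for $k\in\mathcal W$.*

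*Proof.* By the spectral representation and Parseval's identity, the covariance of $(X_1,\dots,X_n)$ has eigenvalues in $[2\pi/M,2\pi M]$. The vectors $\sqrt{2/n}(\cos t\omega_k)_t$ and $\sqrt{2/n}(\sin t\omega_k)_t$, for $0<k<n/2$, are orthonormal. This proves the first claim.

Next,
$$\mathbb EZ_kZ_k^\dagger=\frac1{2\pi}\sum_{|h|<n}\Big(1-\frac{|h|}n\Big)\Gamma(h)e^{-\mathrm ih\omega_k}$$
is within $L/(2\pi n)$ of $f(\omega_k)$. Since $|\omega_k-\omega|\le2\pi m/n$, we also have $\|f(\omega_k)-\Sigma\|\le Lm/n$.

In $2\pi n\,\mathbb EZ_kZ_k^\top$, the matrix $\Gamma(h)e^{-\mathrm ih\omega_k}$ is multiplied by a sum of $e^{-2\mathrm it\omega_k}$ over $n-|h|$ consecutive values of $t$. The sum over $n$ consecutive values is zero, so this multiplier has modulus at most $|h|$. Hence $\|\mathbb EZ_kZ_k^\top\|\le L/(2\pi n)$. The second claim follows from
$$\|\tilde\Sigma_k-\tilde\Sigma\|\le\|\mathbb EZ_kZ_k^\dagger-\Sigma\|+\|\mathbb EZ_kZ_k^\top\|.\qquad\square$$

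**Lemma A.2 (Clipped averages).** *Under Assumption 4.1, let $H_k$ be a real function of $Z_k$ with $\mathbb EH_k^2\le\nu$. Then*
$$\mathbb P\Big(\Big|\operatorname{Avg}[H_k]-\frac1m\sum_{k\in\mathcal W}\mathbb EH_k\Big|>2\varepsilon\Big)\le2\exp\Big(-\frac{m\varepsilon^2}{4M^2\nu}\Big).$$

*Proof.* We use Theorem 1(i) of Chen, Dafnis and Paouris [2015]. It states that if centered, jointly Gaussian vectors $V_k$ have joint covariance at most $\alpha$ times its block diagonal part, then for nonnegative measurable $\phi_k$,
$$\mathbb E\prod_k\phi_k(V_k)\le\prod_k\big(\mathbb E\phi_k(V_k)^\alpha\big)^{1/\alpha}.$$
By Lemma A.1, this applies to the $\tilde Z_k$ with $\alpha=M^2$.

Clipping changes each mean by at most $\varepsilon$. The centered clipped variables $\zeta_k$ satisfy $|\zeta_k|\le2\nu/\varepsilon$ and $\mathbb E\zeta_k^2\le\nu$. For $\lambda=\pm\varepsilon/(2\nu)$, we therefore have $\mathbb Ee^{\lambda\zeta_k}\le e^{\lambda^2\nu}$. It follows that
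$$\mathbb E\exp\Big(\lambda M^{-2}\sum_k\zeta_k\Big)\le\exp(m\lambda^2\nu/M^2).$$
Markov's inequality gives the result. $\square$

### A.3 Proof of Proposition 4.3: Hidden edge

**Construction.** Let $J_\pm$ be the adjacency matrix of the cycle on $\{0,\dots,2q-1\}$, with weight $\pm1$ on the edge $\{0,2q-1\}$ and weight $1$ on the others. The matrices $K_\pm=AI-BJ_\pm$ have eigenvalues in $[1/M,M]$.

By (1.2), the sequence $x_i=\rho^{|i|}$ solves $Ax_i-B(x_{i-1}+x_{i+1})=\mathbf 1\{i=0\}$ on $\mathbb Z$. Summing its translates by $2qj$ with signs $(\pm1)^j$, $j\in\mathbb Z$, gives
$$(K_\pm^{-1})_{ii'}=\frac{\rho^{|i-i'|}\pm\rho^{2q-|i-i'|}}{1\mp\rho^{2q}}.\tag{A.4}$$

Replace vertex $i$ by a group $I_i$ of coordinates. The groups $I_0$ and $I_q$ have size $D_0$, and the others have size $D$. Let $U$ have the orthonormal columns $|I_i|^{-1/2}\mathbf 1_{I_i}$, and define
$$\Sigma_\pm=AI-BUJ_\pm U^\top,\qquad\Theta_\pm=\Sigma_\pm^{-1}=A^{-1}(I-UU^\top)+UK_\pm^{-1}U^\top.\tag{A.5}$$
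The eigenvalues of $\Sigma_\pm$ are $A$ and those of $K_\pm$. For $a\in I_0$ and $b\in I_q$, (A.4) gives $(\Theta_-)_{ab}=0$ and $(\Theta_+)_{ab}\ge\rho^q/D_0$.

**Choice of $D_0$.** Let $\Theta_0$ be the diagonal part of $\Theta_-$. Its entries on $I_i$ equal $(1+h_i)/A$, where
$$h_i=\frac{A(K_-^{-1})_{ii}-1}{|I_i|}\in\Big[0,\frac{M^2}{|I_i|}\Big].$$
Since $2B<A$ and $M<2A$, we can choose $D_0$ so large that $h=M^2/D_0$ satisfies
$$h\le\frac12,\qquad\frac{1+h}A<\frac2M,\qquad\lambda:=\frac{2B(1+h)}{A(1-h)}<1.$$
The second condition gives $2\Theta_\pm\succ\Theta_0$. By Hadamard's inequality,
$$\det(\Theta_0\Sigma_-)=\det(K_-/A)\prod_i(1+h_i)^{|I_i|}\le e^{2qM^2}.\tag{A.6}$$

**The divergence.** We apply Lemma A.3 below. For $x$ in the closed unit polydisc, Sylvester's determinant identity gives
$$\frac1{\mathcal G_\pm(x)}=\det\big(I-B\operatorname{diag}(\zeta)J_\pm\big)\prod_i\prod_{c\in I_i}(1+h_ix_c),\qquad\zeta_i=\frac{1+h_i}{A|I_i|}\sum_{c\in I_i}\frac{x_c}{1+h_ix_c}.$$
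The double product has modulus at least $e^{-4qM^2}$. Since $\|B\operatorname{diag}(\zeta)J_\pm\|\le\lambda$, the determinant has modulus at least $(1-\lambda)^{2q}$. In particular, $\mathcal G_\pm$ has no pole in the polydisc.

In the permutation expansion of this determinant, the nonzero terms come from matchings of the cycle and from its two full rotations. A matching uses the signed edge twice or not at all. Only the rotations depend on the sign, so the two determinants differ by $4B^{2q}\prod_i|\zeta_i|$ in modulus. Therefore
$$|\mathcal G_+-\mathcal G_-|\le C^q\prod_i|\zeta_i|.$$

When the $x_c$ are independent and uniform on the unit circle, the $\zeta_i$ are independent. Each term $x_c/(1+h_ix_c)$ has mean zero and second absolute moment $(1-h_i^2)^{-1}$. Hence $\mathbb E|\zeta_i|^2\le3/|I_i|$, and
$$\mathbb E|\mathcal G_+-\mathcal G_-|^2\le C^qD^{-(2q-2)}.$$
Lemma A.3 and (A.6) finish the proof. $\square$

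**Lemma A.3 (Divergence between laws of powers).** *Let $\Sigma_\pm$ be positive definite with inverses $\Theta_\pm$, and let $\Theta_0$ be the diagonal part of $\Theta_-$. Suppose that $2\Theta_\pm\succ\Theta_0$, and that*
$$\mathcal G_\pm(x)=\det\big(I+\operatorname{diag}(x)(\Theta_0\Sigma_\pm-I)\big)^{-1}$$
*has no pole in the closed unit polydisc. Then, for $x$ uniform on the unit torus,*
$$\chi^2(\mathbb P_+\|\mathbb P_-)\le\det(\Theta_0\Sigma_-)\;\mathbb E|\mathcal G_+(x)-\mathcal G_-(x)|^2.$$

*Proof.* The density of $\mathbb P_\pm$ is $\varphi_\pm(y)=\det(\Theta_\pm)\,\mathbb Ee^{-z^\dagger\Theta_\pm z}$, where the $z_c$ have moduli $\sqrt{y_c}$ and independent uniform phases. Let $\theta_c=(\Theta_0)_{cc}$ and $\varphi_0(y)=\prod_c\theta_ce^{-\theta_cy_c}$. Jensen's inequality gives $\varphi_-\ge\varphi_0/\det(\Theta_0\Sigma_-)$. Thus
$$\chi^2(\mathbb P_+\|\mathbb P_-)\le\det(\Theta_0\Sigma_-)\int\frac{(\varphi_+-\varphi_-)^2}{\varphi_0}.$$
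Again by Jensen's inequality, $\varphi_\pm^2/\varphi_0$ is at most a multiple of $\mathbb Ee^{-z^\dagger(2\Theta_\pm-\Theta_0)z}$, which is integrable. So $\varphi_\pm/\varphi_0\in L^2(\varphi_0)$.

We use the Laguerre expansion, as in Krishnamoorthy and Parthasarathy [1951]. The products $\prod_c\mathsf L_{j_c}(\theta_cy_c)$ form an orthonormal basis of $L^2(\varphi_0)$, and
$$\sum_{j\geq0}\mathsf L_j(y)x^j=(1-x)^{-1}e^{-yx/(1-x)}.$$
Put $X=\operatorname{diag}(x)$. By the Gaussian Laplace transform, for small $x$ the basis coefficients of $\varphi_\pm/\varphi_0$ have generating function
$$\det(I-X)^{-1}\det\big(I+(I-X)^{-1}X\Theta_0\Sigma_\pm\big)^{-1}=\mathcal G_\pm(x).$$
Parseval's identity, in $L^2(\varphi_0)$ and then on the torus, shows that the last integral equals $\mathbb E|\mathcal G_+-\mathcal G_-|^2$. $\square$

## B Proofs of the theorems

We take $\kappa_0$ small, so that in particular $\ell\ge2$. Since $\rho^\ell=\kappa^2$, any factor $C^\ell$ is a power of $1/\kappa$.

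Both algorithms use (4.1) with $\xi=\delta/(2s)$ and an order $r\in[\ell,C\ell]$ specified below. Since $s\le4M^4d$, the required length of the series is at most
$$C^r(1+L)s^7\delta^{-3}(1+s/r)^r\log p\ \le\ (1+L)(d/\kappa)^C(1+d/\ell)^r\log p.\tag{B.1}$$

### B.1 Proof of Theorem 4.1: Recovery without phases

**Upper bound.** Take $r=\lceil\ell+C\rceil$, so that the first error in Proposition 4.1 is at most $\delta/2$. Then (B.1) has the claimed form. On the event of Proposition 4.2, $|\hat F(S)-F(S)|\le\delta$ for all $a$ and all $|S|\le s$.

If $\Theta_{ab}=0$, then $S^*$ is admissible in both minima of Algorithm 1. Both are within $\delta$ of $Q(\beta^*)$, so $(a,b)$ is rejected.

If $|\Theta_{ab}|\ge\kappa$, then (2.1) gives $F(S)-Q(\beta^*)\ge\kappa^2/M^3>4\delta$ for every $S\not\ni b$. So $(a,b)$ is accepted.

**Lower bound.** Suppose that real symmetric matrices $\Sigma_\pm$ of order $p_0\le d$ have eigenvalues in $[1/M,M]$, with $(\Sigma_-^{-1})_{ab}=0$ and $(\Sigma_+^{-1})_{ab}\ge\kappa$. Write $\chi=\chi^2(\mathbb P_+\|\mathbb P_-)$. We first show that
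$$n^*\ge\frac{\log p}{d\chi}.\tag{B.2}$$

Let $p_1=\lfloor p/p_0\rfloor$. Let $\Sigma^{(0)}$ be block diagonal, with $p_1$ copies of $\Sigma_-$ followed by an identity block. For $1\le j\le p_1$, obtain $\Sigma^{(j)}$ by changing the $j$-th copy to $\Sigma_+$. Gaussian white noise with covariance $2\pi\Sigma^{(j)}$ satisfies both assumptions. Its $N=\lfloor(n-1)/2\rfloor$ DFTs in (1.1) are exactly independent and circular, with covariance $\Sigma^{(j)}$.

For a successful estimator, the event that $\hat E$ contains some copy of $(a,b)$ has probability at most $1/4$ under model $0$. It has probability at least $3/4$ under every other model. The uniform mixture of models $1,\dots,p_1$ is therefore at total variation distance at least $1/2$ from model $0$, so its $\chi^2$ divergence from model $0$ is at least $1$.

The $p_1$ likelihood ratios are independent under model $0$. That divergence thus equals $\{(1+\chi)^N-1\}/p_1$, which gives $N\chi\ge\log(1+p_1)$. Since $1+p_1\ge\max\{2,p/d\}$,
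$$\log p\le(1+\log_2d)\log(1+p_1)\le d\log(1+p_1).$$
This proves (B.2).

If $d\ge D_0\ell$, apply Proposition 4.3 with
$$q=\Big\lfloor\frac{\log(1/(D_0\kappa))}{\log(1/\rho)}\Big\rfloor,\qquad D=\lfloor d/\ell\rfloor.$$
Then $q\ge2$ for small $\kappa_0$, and $\rho^q/D_0\ge\kappa$. Also $\ell-C\le2q\le\ell$, so $p_0\le d$. As $(1+d/\ell)/3\le D\le d$, we obtain $\chi\le C^\ell d^C(1+d/\ell)^{-\ell}$. The claim follows from (B.2).

If $d<D_0\ell$, then $(1+d/\ell)^\ell\le\kappa^{-C}$, and it suffices to find a pair with $\chi\le1$. Take $\Sigma_-=I_2$ and $\Sigma_+^{-1}=\left(\begin{smallmatrix}1&\kappa\\\kappa&1\end{smallmatrix}\right)$. Discarding phases cannot increase the divergence, so for small $\kappa_0$,
$$1+\chi\le\frac{(1-\kappa^2)^2}{1-4\kappa^2}\le2.\qquad\square$$

### B.2 Proof of Theorem 4.2: Polynomial-time recovery

Take $r=\lceil\ell+C\log\ell\rceil$, so that the second error in Proposition 4.1 is at most $\delta/2$. The required length is given by (B.1). We work on the event of Proposition 4.2.

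Fix $a$ and the current set $S$. Abbreviate $\beta=\beta^S$, $\psi=\psi^S$ and $\Delta=Q(\beta)-Q(\beta^*)$. For a set $S'$, write $w[S']=\sum_{b\in S'}w_b(S)$, and define $\hat w[S']$ likewise. Then
$$|\hat w[S']-w[S']|\le\delta\qquad\text{whenever }|S'|\le s.\tag{B.3}$$

**Scores measure descent.** Let $x=\beta+\psi/M$, and note that $\beta=P_Sx$. For any $\beta'$, expanding the quadratic $Q$ at $\beta$ gives
$$Q(\beta')\le Q(\beta)+M\|\beta'-x\|^2-M\|\beta-x\|^2.$$
With $\beta'=P_{S'}x$, we obtain
$$F(S')\le F(S)-M\big(w[S']-w[S]\big).\tag{B.4}$$

**A good set exists.** If $s=p-1$, then $\Delta=0$ throughout. Otherwise $|S\setminus S^*|\ge2M^4d$. Let $S_{\rm in}=S^*\setminus S$. Since $\psi$ vanishes on $S$, (2.1) gives
$$\Delta=\psi^\dagger(\beta^*-\beta)\le\|\psi_{S_{\rm in}}\|\sqrt{M\Delta}.$$
Hence $w[S_{\rm in}]\ge\Delta/M^3$.

Let $S_{\rm out}$ contain the $|S_{\rm in}|\le d$ indices of $S\setminus S^*$ with the smallest scores. Since $w[S\setminus S^*]\le\|\beta-\beta^*\|^2\le M\Delta$, we have $w[S_{\rm out}]\le\Delta/(2M^3)$. Exchanging $S_{\rm out}$ for $S_{\rm in}$ thus increases the total score by at least $\Delta/(2M^3)$.

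**Contraction.** By (B.3), the set chosen by the algorithm achieves this increase up to an error of $2\delta$. By (B.4), the next value of $\Delta$ is at most
$$\Big(1-\frac1{2M^2}\Big)\Delta+2M\delta.$$
Initially $\Delta\le M$. At termination, therefore, $\Delta\le M\delta+4M^3\delta\le5M^3\delta$.

**Output.** From (2.1) and (B.3),
$$\big|\hat\beta_{ab}-|\beta^*_b|\big|\le\sqrt\delta+\sqrt{5M^4\delta}\le0.4\,\kappa/M.$$
Edges of strength at least $\kappa$ have $|\beta_b^*|\ge\kappa/M$, and non-edges have $\beta^*_b=0$. So $\hat E$ is $\kappa$-correct.

Let $\lambda=(\Theta_{aa}/\Theta_{bb})^{1/2}\in[1/M,M]$. Both $\lambda\hat\beta_{ab}$ and $\hat\beta_{ba}/\lambda$ are nonnegative and within $0.4\kappa$ of the partial coherence. Hence so is their geometric mean.

Each of the $O(r)$ rounds costs $O(pmr+pr^2)$ operations per node, and the weights of $\mathcal E_r$ cost $O(r^3)$ once. Since $r\le m\le n$, the operation count follows. $\square$

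## C Proof of Corollary 4.1: The cost of losing phases

(a) Theorem 4.1 gives
$$\log(n^*/\log p)=\ell\log(1+d/\ell)+O(\ell+\log d)=(1+o(1))\,\ell\log d.$$

(b) By (A.4), every nonzero off-diagonal entry of $K_\pm^{-1}$ has modulus at least $c\rho^q$. Its diagonal entries tend to $1>1/A$ as $q\to\infty$. For large $q$, (A.5) therefore shows that every nonzero entry of $\Theta_\pm$ has modulus at least $c\rho^q/D$.

Take $q=\lfloor\log(c/(d\kappa))/\log(1/\rho)\rfloor$ and $D=\lfloor d/(2q)\rfloor$. All edges of the models used for (B.2) then have strength at least $\kappa$. Proposition 4.3 gives $\log(1/\chi)\ge(1-o(1))\,2q\log d$, and (B.2) gives the claim.

(c) The proof of Lemma A.2 is valid for any second-moment bound $\nu$. Apply it with $\nu=3M^2$ to the real and imaginary parts of $Z_{k,a}\overline{Z_{k,b}}$, taking $\varepsilon=c\kappa/d$ and $m=\lceil C\varepsilon^{-2}\log p\rceil$. The bias is controlled by Lemma A.1. For the stated $n$, with probability at least $3/4$ we obtain an estimate $\hat\Sigma$ whose entrywise error is at most $e=\kappa/(5dM^2)$.

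Choose a Hermitian $\hat\Theta$ with at most $d$ nonzero entries per row and eigenvalues in $[1/M,M]$, whose inverse is entrywise within $e$ of $\hat\Sigma$. The true $\Theta$ is one such matrix. The rows of $\Theta$ and $\hat\Theta$ have absolute sums at most $M\sqrt d$. Hence every entry of
$$\hat\Theta-\Theta=\hat\Theta(\Sigma-\hat\Theta^{-1})\Theta$$
has modulus at most $2dM^2e<\kappa/2$. Thresholding $|\hat\Theta_{ab}|$ at $\kappa/2$ is $\kappa$-correct. $\square$
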